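\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Iin}{\mathcal{I}_{\rm in}}
\newcommand{\Iout}{\mathcal{I}_{\rm out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\hat n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On the number of qubits needed for a passive photon-photon gate in a quantum coherent feedback network}
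\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many two-level systems (qubits) a passive, time-independent coherent feedback network needs in order to give travelling photons a nonlinear phase with arbitrarily small error. The networks consist of finitely many qubits and cavities with exchange couplings, and are lossless, stable and Markovian. First, it is proved that two qubits and one cavity suffice for exponentially rising photons: the error tends to zero as the coupling rates and detunings grow, while the number of components stays fixed. More generally, for any bounded photon number, $d+1$ qubits and $d$ cavities approximate a number-dependent phase gate on all pulses that the $d$ cavities absorb completely; the photons leave in the pulses that these cavities emit. Second, the number $d+1$ is shown to be optimal for this pulse space, however many cavities are added. Moreover, one qubit fails for every fixed pulse whose spectrum is nonzero almost everywhere. Finally, for Gaussian photons no finite number of qubits is enough: the least two-photon error with $N$ qubits lies between $e^{-cN^6}$ and $6e^{-N/18}$, where $c$ depends on the phase.

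\textbf{keywords.} photon-photon gate, quantum coherent feedback network, multi-photon state, two-level system, open quantum systems
\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic gate between two travelling photons is a long-standing goal of quantum optics. It is enough to have a device which gives a photon pair an extra phase $\theta$ relative to two independent photons, because two such devices inside an interferometer form a controlled-phase gate \cite{KLM01}. The difficulty is that a localized nonlinearity also entangles the frequencies of the photons \cite{S06,G10,XRF13}. For example, the gate of \cite{NMH17}, which has one two-level emitter per arm, is limited to a fidelity of $84\%$ for Gaussian photons. A similar trade-off is found in \cite{DK26} for cascades of emitter-cavity systems.

Several ways around this difficulty are known. One can use time-dependent control or active pulse reshaping \cite{RSM15,HJE20,PCMS26}, or an emitter with a quadratic light-matter coupling \cite{ARG23}. Passive schemes with ordinary couplings reach unit fidelity in the limit of infinitely many interaction sites \cite{BC16,KG19,SLS22,LVRG25}. Closest to this paper is the work of Tian and Chen \cite{TC23}. They let one emitter and a chain of cavities absorb and re-emit both photons, optimize the chain and the pulse numerically, and obtain a fidelity of $99.1\%$ with four cavities. To our knowledge, it has not been known whether a passive network with a fixed number of qubits and cavities can have arbitrarily small error, nor how many qubits are necessary when linear optics is unlimited.

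In quantum control, much attention has been paid to pulses which a system absorbs completely \cite{YJ14}. Dong, Cui and Zhang \cite{DCZ20} study a coherent feedback network of two double quantum dot qubits coupled to one cavity. They show that an excitation can be trapped in a dark state when the two qubits have equal frequencies. They also derive the single-photon pulse which fully inverts one qubit when the other is decoupled, and suggest that it may help in building two-qubit gates. In this paper these two ingredients are used to build a gate between the photons themselves, and inverting pulses are also the key to the lower bounds. We work with the lossless, stable Markovian networks of Definition \ref{def:net}. There are three contributions.

Firstly, a network of $d+1$ qubits and $d$ cavities is constructed which, in the limit of large coupling rates and detunings, multiplies $k$-photon states by a phase depending only on $k$; see Theorem \ref{thm:gate}. The input pulses must be ones that the cavities absorb completely, and the output pulses are the ones they emit. For $d=1$ the network is the system of \cite{DCZ20}, together with an exchange coupling between the qubits and a port for their dark state. With more cavities, whose number depends on the accuracy, $d+1$ qubits give a two-photon gate for any pulse with a rational power spectrum of degree $2d$, and the output is a delayed copy of the input; see Corollary \ref{cor:snap}.

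Secondly, the number $d+1$ is proved to be optimal for the $d$-dimensional space of absorbed pulses; see Theorem \ref{thm:count}. The bound allows any number of cavities and channels and any feedback topology. We also show that one qubit is not enough for any fixed pulse whose spectrum is nonzero almost everywhere, and that this hypothesis cannot be dropped; see Theorem \ref{thm:one}. In particular, photons with a Lorentzian spectrum need exactly two qubits.

Finally, Gaussian photons are shown to behave differently; see Theorem \ref{thm:gauss}. No finite number of qubits gives them an arbitrarily small error, although $O(\log(1/\delta))$ qubits give them error $\delta$. Thus the choice of pulse decides whether a bounded number of qubits can be enough.

Section \ref{sec:pre} fixes the model and the notion of error. The feedback network is described in Section \ref{sec:model}, and its output is derived in Section \ref{sec:state}. Section \ref{sec:count} determines the least number of qubits, Section \ref{sec:gauss} treats Gaussian photons, and Section \ref{sec:conclusion} lists what remains open.

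\section{Preliminaries}\label{sec:pre}

\emph{Notation}. Inner products are conjugate-linear in the first argument. Square brackets denote the Fourier transform, $f[\omega]=(2\pi)^{-1/2}\int e^{i\omega t}f(t)dt$, and $*$ denotes convolution. For a square matrix, $\re F=(F+F^\dag)/2$. The Heaviside function is $\Theta$. A $k$-photon state is a symmetric tensor, $\Phi_0$ is the vacuum, and $e(f)=\bigoplus_k f^{\otimes k}/\sqrt{k!}$ is an exponential vector. A pulse is a unit vector of $L^2(\R)$.

\subsection{System and field}

We use the $(S,L,H)$ formalism \cite{HP84,GJ09}. Let $z$ be the column formed by the lowering operators $\sigma_1,\dots,\sigma_N$ of $N$ qubits, followed by the annihilation operators of finitely many cavity modes.

\begin{definition}\label{def:net}
A passive network with $N$ qubits and $m$ channels is an open system with $H=z^\dag\Omega z$ and $L=Cz$, where $\Omega$ is a constant Hermitian matrix, $C$ is a constant matrix with $m$ rows, and $A=-i\Omega-\frac12C^\dag C$ is Hurwitz stable.
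\end{definition}

This form of $H$ and $L$ is preserved by cascading and by feedback through beamsplitters \cite{GJ09}. A constant unitary $S$ only mixes the output channels and does not affect the error defined below. We therefore take $S=I$, except that phase shifters and beamsplitters may be placed between networks.

Put $K=-iH-\frac12L^\dag L=z^\dag Az$, so that $K+K^\dag=-L^\dag L$. The evolution $U(t,t_0)$ of the system and the field satisfies \cite{HP84}
\begin{equation}\label{ode}
\begin{aligned}
&\langle\psi'\otimes e(g),U(t,t_0)\,\psi\otimes e(f)\rangle=e^{\langle g,f\rangle}\langle\psi',\psi(t)\rangle,\\
&\dot\psi(t)=\big(K-L^\dag f(t)+g(t)^\dag L\big)\psi(t),\qquad \psi(t_0)=\psi .
\end{aligned}
\end{equation}
The total number of excitations is conserved. We read \eqref{ode} degree by degree in $f$, so only finite-dimensional system spaces occur. With $\ket0$ the ground state of the system, the steady-state output is given by the scattering operator $\cS$,
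\[
\langle\Psi',\cS\Psi\rangle=\lim_{t_0\to-\infty,\ t\to\infty}\langle0\otimes\Psi',U(t,t_0)\,0\otimes\Psi\rangle .
\]
The expression is eventually constant for compactly supported wave functions, so the limit exists by density. The operator $\cS$ is a contraction which conserves the photon number and commutes with time translations. The scattering operator of a cascade is the product of those of its members.

\subsection{Continuous-mode photon states and inverting pulses}

A single photon $f\in L^2(\R;\CC^m)$ produces system amplitudes $x(t)$ and an output $Gf$ given by
\begin{equation}\label{lin}
\dot x=Ax-C^\dag f,\qquad Gf=f+Cx,\qquad \frac{d}{dt}|x|^2=|f|^2-|Gf|^2 .
\end{equation}
The all-pass filter $G$ is the one-photon part of $\cS$. For a vector $v$ of amplitudes define
\begin{equation}\label{pulses}
\xi_v(t)=-Ce^{-A^\dag t}v\,\Theta(-t),\qquad \eta_v(t)=Ce^{At}v\,\Theta(t).
\end{equation}
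Since $A+A^\dag=-C^\dag C$, both Gramians of \eqref{lin} equal $I$. Hence $v\mapsto\xi_v$ and $v\mapsto\eta_v$ are isometries. The input $\xi_v$ gives $x(t)=e^{-A^\dag t}v$ for $t\le0$ and $x(t)=e^{At}v$ for $t\ge0$, so it is absorbed completely and $G\xi_v=\eta_v$; cf.\ \cite{YJ14}. For a general input,
\begin{equation}\label{amp}
v^\dag x(t)=\langle\xi_v(\cdot-t),f\rangle .
\end{equation}
When $v$ is the $k$-th coordinate vector, $k\le N$, we write $\nu_k=\xi_v$. This is the \emph{inverting pulse} of the $k$-th qubit, as in \cite[Theorem 3]{DCZ20}.

\subsection{The error of a phase gate}

A phase $\theta\in(0,2\pi)$ is fixed throughout the paper.

\begin{definition}\label{def:err}
Let $\cP\subset L^2(\R)$ be a nonzero finite-dimensional space of wave packets in the first channel, the other channels being in the vacuum. The error of a passive network on $\cP$ is
\[
\err(\cP)=\sup\big\{\|\cS\Psi-e^{i\theta}(G\otimes G)\Psi\|:\ \Psi\in{\rm Sym}^2\cP,\ \|\Psi\|=1\big\}.
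\]
Let $\delta_N(\cP)$ be its infimum over all passive networks with at most $N$ qubits. Let $N_*(\cP)$ be the least $N$ with $\delta_N(\cP)=0$, or $\infty$ if there is none. When $\cP=\CC\xi$ we write $\xi$ in place of $\cP$.
\end{definition}

This definition does not penalize linear distortion, so the lower bounds below also hold for gates which must preserve the pulse shape.

\section{Coherent feedback network}\label{sec:model}

A \emph{memory} is a one-channel passive network with $d\ge1$ cavity modes $a_1,\dots,a_d$ and no qubits. Its data are denoted by $A_0,C_0,H_0,L_0,K_0$, and $\hn=\sum_ja_j^\dag a_j$. From now on $\xi_v$ and $\eta_v$ are the functions \eqref{pulses} of a memory, and
\[
\cP_0=\{\xi_v:v\in\CC^d\}.
\]
Define isometries from the Fock space of the memory to that of the field by $\Iin e(v)=e(\xi_v)$ and $\Iout e(v)=e(\eta_v)$. For a single cavity, $\xi_v$ is a rising exponential and $\eta_v$ is a decaying one.

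We couple the memory to $d+1$ qubits. Let $\mathbf 1=[1,\dots,1]^\top\in\R^{d+1}$, and let $o_1,\dots,o_d$ be a real orthonormal basis of $\mathbf 1^\perp$. Put
\[
D=\frac1{\sqrt{d+1}}\sum_k\sigma_k,\qquad B_j=\sum_ko_{j,k}\sigma_k,\qquad \ket W=D^\dag\ket g,
\]
where $\ket g$ is the joint ground state of the qubits. For parameters $\Lambda\ge1$, $0<\eps\le1$ and real $\alpha,\beta$ with $\beta\ne0$, the coupled system has the Hamiltonian
\begin{equation}\label{Hsys}
\begin{aligned}
H_{\rm sys}&=H_0+\frac\Lambda2\big(\alpha D^\dag D+\beta H_\eps\big),\\
H_\eps&=\frac{d+3}{4}\sum_{j=1}^d\big(\eps^{-1}B_j+a_j\big)^\dag\big(\eps^{-1}B_j+a_j\big).
\end{aligned}
\end{equation}
It has two ports, with coupling operators $\sqrt\Lambda D$ and $L_0$. The loop is closed by feeding the output of the first port into the second. By the series product \cite{GJ09}, the resulting one-channel network has
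\begin{equation}\label{net}
L=L_0+\sqrt\Lambda D,\qquad
K=K_0-\frac\Lambda2(1+i\alpha)D^\dag D-\sqrt\Lambda L_0^\dag D-\frac{i\Lambda\beta}{2}H_\eps .
\end{equation}

\begin{remark}
The Hamiltonian \eqref{Hsys} contains only detunings and exchange couplings. For $d=1$ it describes two qubits of equal frequency with a mutual exchange, coupled to one cavity with strengths of equal size and opposite sign. The state $\ket W$ does not couple to the cavity. It is the dark state behind the trapping in \cite[Theorem 2]{DCZ20}.
\end{remark}

\begin{lemma}\label{lem:stable}
The network \eqref{net} is a passive network in the sense of Definition \ref{def:net}.
\end{lemma}

\textbf{Proof.} Since $A+A^\dag\le0$, it suffices to exclude eigenvalues $-i\lambda$ with $\lambda\in\R$. Write an eigenvector as $(v_D,v_B,v_a)$ in the modes $D,B_j,a_j$, and put $\chi=\Lambda\beta(d+3)/8$. The $D$ row gives $v_D=0$. The other rows are
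\[
(\lambda-\chi\eps^{-2})v_B=\chi\eps^{-1}v_a,\qquad A_0v_a=i\chi(\eps^{-1}v_B+v_a)-i\lambda v_a .
\]
If $\lambda=\chi\eps^{-2}$, then $v_a=0$ and hence $v_B=0$. Otherwise $v_B$ is a real multiple of $v_a$, so $A_0v_a$ is an imaginary multiple of $v_a$. As $A_0$ is Hurwitz, again $v_a=v_B=0$. $\square$

\section{The steady-state output field state}\label{sec:state}

\subsection{A phase gate of fixed size}

Fix a maximal photon number $n$. In this subsection all operators are restricted to at most $n$ excitations. The constants in $O(\cdot)$ depend only on $n,\alpha,\beta$ and the memory.

Let $\cL$ be the tensor product of ${\rm span}\{\ket g,\ket W\}$ with the Fock space of the memory. The first lemma says that, for small $\eps$, the photons in the memory shift the frequency of $\ket W$ while the memory itself stays linear. The proof uses the corrector expansion familiar from adiabatic elimination \cite{BHS08}.

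\begin{lemma}\label{lem:disp}
Let $\psi\in\cL$ and $\psi'\in\cL^\perp$ have $k\le n$ excitations. There is a vector $\psi_\eps$ with $k$ excitations, linear in $(\psi,\psi')$ and equal to $\psi$ if $k=0$, such that
\[
\|\psi_\eps-\psi\|+\big\|H_\eps\psi_\eps-\hn\ket W\!\bra W\psi-\psi'\big\|=O(\eps)\big(\|\psi\|+\|\psi'\|\big).
\]
\end{lemma}

\textbf{Proof.} Let $B$ and $a$ be the columns $(B_j)$ and $(a_j)$. The equation $B\phi=0$ says that all $\sigma_l\phi$ coincide. Then $\sigma_j\sigma_l\phi=\sigma_j^2\phi=0$, so at most one qubit is excited, with equal amplitudes. Hence $\ker B=\cL$ and $\ran B^\dag=\cL^\perp$.

Let $\Pi$ be the orthogonal projection onto $\ker B^\dag$. Choose $\psi_1\in\cL^\perp$ with $B\psi_1+a\psi=\Pi a\psi$. For $\psi_\eps=\psi+\eps\psi_1+\eps^2\psi_2$ we get
\[
(\eps^{-1}B+a)^\dag(\eps^{-1}B+a)\psi_\eps=a^\dag\Pi a\psi+B^\dag(B\psi_2+a\psi_1)+O(\eps).
\]
As $B^\dag B$ is invertible on $\cL^\perp$, a choice of $\psi_2\in\cL^\perp$ independent of $\eps$ gives the leading term any prescribed $\cL^\perp$ component. It remains to show that the compression of $a^\dag\Pi a$ to $\cL$ is $\frac4{d+3}\hn\ket W\!\bra W$.

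The projection $\Pi$ does not act on the memory and conserves the number of excited qubits. It annihilates $\CC^d\otimes\ket g$, because $B_jB_l^\dag\ket g=\delta_{jl}\ket g$. So we only have to compute $\langle v\otimes W,\Pi\,v\otimes W\rangle$ for $v\in\CC^d$.

Put $q=d+1$, identify $\CC^d$ with $\mathbf 1^\perp\subset\CC^q$, and let $P$ be the projection onto $\mathbf 1^\perp$. An element of $\CC^d\otimes\{\text{one excited qubit}\}$ is then a $q\times q$ matrix $Z$ with $PZ=Z$. In particular, $v\otimes W$ is $v\mathbf 1^\top/\sqrt q$. A state with two excited qubits is a symmetric matrix $M$ with zero diagonal, and $B$ maps it to $PM$. Take $M_v=v\mathbf 1^\top+\mathbf 1v^\top-2\diag v$. Then $PM_v=v\mathbf 1^\top-2\diag v+\frac2q\mathbf 1v^\top$, and
\[
Z_v\triangleq v\mathbf 1^\top-\frac q{q+2}PM_v=\frac2{q+2}\big(v\mathbf 1^\top-\mathbf 1v^\top+q\diag v\big).
\]
This is an antisymmetric matrix plus a diagonal one, so it is orthogonal to every $M$. Since $PZ_v=Z_v$, it is orthogonal to every $PM$. Therefore $\Pi(v\mathbf 1^\top)=Z_v$, and $q^{-1}\langle v\mathbf 1^\top,Z_v\rangle=4|v|^2/(q+2)$, as required. $\square$

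The second lemma turns approximate solutions of a Sylvester-type equation into error bounds which are uniform in the fast rates.

\begin{lemma}\label{lem:syl}
Let $K_1$ conserve the number of excitations, let $L_1$ lower it by one, and let $K_1+K_1^\dag=-L_1^\dag L_1$. Let $K_2$ be $K_0$ or $K_0^\dag$. If a number-conserving map $Z$ on the Fock space of the memory vanishes on the vacuum and
\[
K_1Z+ZK_2+L_1^\dag ZL_0=L_1^\dag Q_1+Q_2,
\]
then $\|Z\|\le c(\|Q_1\|+\|Q_2\|)$, where $c$ depends only on $n$ and the memory.
\end{lemma}

\textbf{Proof.} Let $Z_k$ be the restriction of $Z$ to $k$ photons. For $k\ge1$, $e^{K_2t}$ decays exponentially and $e^{K_1t}$ is a contraction. Thus
\[
Z_k=\int_0^\infty e^{K_1t}\big(L_1^\dag Z_{k-1}L_0-L_1^\dag Q_1-Q_2\big)e^{K_2t}dt .
\]
Differentiating the squared norms shows that $\int_0^\infty\|L_1e^{K_1^\dag t}\psi\|^2dt\le\|\psi\|^2$ and $\int_0^\infty\|L_0e^{K_2t}\phi\|^2dt\le\|\phi\|^2$. The Cauchy--Schwarz inequality now gives $\|Z_k\|\le\|Z_{k-1}\|+c_k(\|Q_1\|+\|Q_2\|)$, with $c_k$ depending only on $k$ and the memory. The claim follows from $Z_0=0$. $\square$

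We can now prove the main result of this section. Define
\begin{equation}\label{phases}
r_j=\frac{i(\alpha+\beta j)-1}{i(\alpha+\beta j)+1},\qquad u(0)=1,\qquad u(k)=r_0r_1\cdots r_{k-1}.
\end{equation}

\begin{theorem}\label{thm:gate}
Fix a memory with $d$ modes, real $\alpha$ and $\beta\neq0$, and $n\ge1$. There is a constant $c$ such that, for all $\Lambda\ge1$ and $0<\eps\le1$, the network \eqref{net} of $d+1$ qubits and $d$ cavities satisfies
\begin{equation}\label{main}
\big\|\cS\,\Iin\phi-\Iout\,u(\hn)\phi\big\|^2\le c\big(\Lambda^{-1}+\eps\Lambda\big)
\end{equation}
for every unit vector $\phi$ of the memory with at most $n$ photons. In particular, if $\beta=-2\alpha=2\cot(\theta/4)$ and $\eps=\Lambda^{-2}$, then $\err(\cP_0)=O(\Lambda^{-1/2})$.
\end{theorem}

\textbf{Proof.} Write $\delta=\Lambda^{-1}+\eps\Lambda$.

\emph{Step 1: absorption and emission.} Define number-conserving contractions $X$ and $Y$ by
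\begin{align*}
\langle\psi,X\phi\rangle&=\lim_{t_0\to-\infty}\langle\psi\otimes\Phi_0,U(0,t_0)\,0\otimes\Iin\phi\rangle,\\
\langle\phi,Y\psi\rangle&=\lim_{t\to\infty}\langle0\otimes\Iout\phi,U(t,0)\,\psi\otimes\Phi_0\rangle .
\end{align*}
As $\xi_v$ lives on $t<0$ and $\eta_v$ on $t>0$, equation \eqref{ode} gives
\begin{equation}\label{YX}
\Iout^\dag\,\cS\,\Iin=YX .
\end{equation}
The part of $\xi_v$ before a time $t<0$ is a translate of $\xi_{v(t)}$, where $v(t)=e^{-A_0^\dag t}v$. Hence the solution of \eqref{ode} with $f=\xi_v$ and $g=0$ is $Xe(v(t))=Xe^{-K_0^\dag t}e(v)$. Differentiate at $t=0^-$ and use $L_0e(v)=(C_0v)e(v)$. This yields
\begin{equation}\label{Xeq}
KX+XK_0^\dag+L^\dag XL_0=0 .
\end{equation}
Similarly, if $\psi(t)$ solves \eqref{ode} with $f=0$ and $g=\eta_v$, then $\langle e^{K_0t}e(v),Y\psi(t)\rangle$ is constant for $t\geq0$. Therefore
\begin{equation}\label{Yeq}
K_0^\dag Y+YK+L_0^\dag YL=0 .
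\end{equation}

\emph{Step 2: the map $X$.} Put $w(k)=u(k)-u(k+1)$ and
\begin{equation}\label{ansatz}
X^0=\ket g\otimes u(\hn)+\Lambda^{-1/2}\ket W\otimes w(\hn)L_0 .
\end{equation}
All terms of $K$ in \eqref{net}, except the last, preserve $\cL$. The $\cL^\perp$ component of $L^\dag X^0L_0$ is $X^\perp=D^\dag\ket W\otimes w(\hn)L_0^2=O(1)$. By Lemma \ref{lem:disp} there is a number-conserving $X^\eps=X^0+O(\eps)$, equal to $X$ on the vacuum, with
\[
H_\eps X^\eps=\hn\ket W\!\bra WX^0+\frac2{i\Lambda\beta}X^\perp+O(\eps).
\]
The two occurrences of $X^\perp$ then cancel, and
\[
KX^\eps+X^\eps K_0^\dag+L^\dag X^\eps L_0=\ket g\otimes Q_g+\ket W\otimes Q_W+O(\eps\Lambda).
\]
Here, using $K_0+K_0^\dag=-L_0^\dag L_0$,
\begin{equation}\label{resid}
\begin{aligned}
Q_g&=L_0^\dag\big[u(\hn)-u(\hn+1)-w(\hn)\big]L_0,\\
Q_W&=\Lambda^{1/2}\big[u(\hn)-\tfrac12\big(1+i(\alpha+\beta\hn)\big)w(\hn)\big]L_0+\Lambda^{-1/2}Q,\\
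Q&=K_0w(\hn)L_0+w(\hn)L_0K_0^\dag+L_0^\dag w(\hn)L_0^2=O(1).
\end{aligned}
\end{equation}
Both square brackets vanish, by the definition of $w$ and by \eqref{phases}. The remaining term is
\[
\Lambda^{-1/2}\ket W\otimes Q=\Lambda^{-1}(L^\dag-L_0^\dag)\big(\ket g\otimes Q\big).
\]
Subtracting \eqref{Xeq} and applying Lemma \ref{lem:syl} to $X^\eps-X$, we obtain $X=X^0+O(\delta)$.

\emph{Step 3: the map $Y$.} Let $J\phi=\ket g\otimes\phi$. Lemma \ref{lem:disp} gives $J^\eps=J+O(\eps)$ with $H_\eps J^\eps=O(\eps)$. Hence $KJ^\eps=JK_0+O(\eps\Lambda)$ and $LJ^\eps=JL_0+O(\eps\Lambda)$. Multiplying \eqref{Yeq} by $J^\eps$ on the right shows that $Z=YJ-I$ satisfies
\[
K_0^\dag Z+ZK_0+L_0^\dag ZL_0=O(\eps\Lambda).
\]
By Lemma \ref{lem:syl}, $YJ=I+O(\eps\Lambda)$. Since $YY^\dag\le I$, we also have
\[
\|Y(I-JJ^\dag)\|^2\le\|I-YJ(YJ)^\dag\|=O(\eps\Lambda).
\]

\emph{Step 4: conclusion.} We have $J^\dag X^0=u(\hn)$ and $(I-JJ^\dag)X^0=O(\Lambda^{-1/2})$. Steps 2 and 3 therefore give $YX=u(\hn)+O(\delta)$. As $\cS$ is a contraction and $u(\hn)$ is unitary, \eqref{YX} bounds the left side of \eqref{main} by $2-2\re\langle u(\hn)\phi,YX\phi\rangle=O(\delta)$.

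For the stated $\alpha$ and $\beta$ we have $r_0=e^{-i\theta/2}$ and $r_1=e^{i\theta/2}$, so $u(2)=e^{i\theta}u(1)^2$. The last assertion follows from \eqref{main} for one and two photons. $\square$

\begin{remark}
The mechanism is as follows. If a pulse in $\cP_0$ is cut off at any time, what has arrived is again a completely absorbed pulse. So whenever a photon reaches the qubits, all earlier photons are inside the memory. The $(j+1)$-th photon finds $\ket W$ shifted by exactly $j$ photons and receives the phase $r_j$, whatever its arrival time. The total phase carries no information about arrival times, and no spectral entanglement is created. A number-dependent qubit frequency is also used, together with a classical drive, in the gate of \cite{HVH15} for stationary modes. A response which depends on photons held in a cavity appears in \cite{NF10}.
\end{remark}

\begin{example}
Take two qubits and one resonant cavity with decay rate $\kappa$, and let $\theta=\pi$, so $\alpha=-1$ and $\beta=2$. Put $\varrho=\kappa/\Lambda$ and regard $u$ in \eqref{ansatz} as unknown, with $u(0)=1$. Then $Q_g=Q_W=0$ holds exactly if $w(k)=u(k)-u(k+1)$ and
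\[
\big[1+i(2k-1)+(2k+1)\varrho\big]w(k)=2u(k)+2k\varrho\,w(k-1).
\]
With $\Lambda$ fixed and $\eps\to0$, the proof above gives $YX\to u(\hn)$. The amplitudes with which one and two rising exponential photons pass into the decaying exponential pulse thus tend to
\begin{align*}
u(1)&=\frac{\varrho-1-i}{\varrho+1-i}=-i(1-\varrho)+O(\varrho^2),\\
u(2)&=1-\frac{12\varrho}{2+(4-2i)\varrho+3\varrho^2}=1-6\varrho+O(\varrho^2).
\end{align*}
\end{example}

\begin{remark}
For two dual-rail photons in the same pulse of $\cP_0$, send the logical-one rails through a balanced interferometer with one network \eqref{net} in each arm, as in \cite{KLM01}. Send each logical-zero rail through a bare memory and a phase shifter $r_0$. By Theorem \ref{thm:gate} this circuit converges to the gate $\diag(1,1,1,e^{i\theta})$. For rising exponential photons it has four qubits and four cavities.
\end{remark}

\subsection{Other pulses and other phases}

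The pulse shape can be adapted and restored without further qubits. The tool is a classical construction of Blaschke products.

\begin{lemma}\label{lem:allpass}
Let $\xi,\xi'$ be pulses with $|\xi[\omega]|=|\xi'[\omega]|$ almost everywhere, and let $\delta>0$. There are $T\ge0$ and a finite cascade $G$ of cavities and a phase shifter such that $\|G\xi-\xi'(\cdot-T)\|\le\delta$.
\end{lemma}

\textbf{Proof.} A cavity with frequency $\omega_0$ and decay rate $2p$ has transfer function $(\omega-\omega_0-ip)/(\omega-\omega_0+ip)$. So the cascades are the finite Blaschke products of the upper half-plane. Write $\xi'[\omega]=\gamma(\omega)\xi[\omega]$ with $|\gamma|=1$. Choose $\tau>0$ so small that almost all of the spectrum lies in $|\omega|<\pi/\tau$, and put $\zeta=e^{i\omega\tau}$. Choose a polynomial $h$ for which $e^{-2i\im h(\zeta)}$ is close to $\gamma$ in $L^2(|\xi[\omega]|^2d\omega)$.

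Let $q$ be a Taylor polynomial of $e^h$, of degree $l$, which is uniformly close to $e^h$ on the closed unit disk and has no zero there. On the unit circle, $\zeta^l\overline{q(\zeta)}/q(\zeta)$ is a finite Blaschke product in $\zeta$, and it is close to $e^{i\omega l\tau}\gamma$. Finally replace $\zeta$ by $\big(\frac{2j+i\omega\tau}{2j-i\omega\tau}\big)^j$, which tends to $\zeta$ pointwise as $j\to\infty$, and use dominated convergence. $\square$

\begin{corollary}\label{cor:snap}
Let $\xi$ be a pulse such that $|\xi[\omega]|^2$ is rational with a denominator of degree $2d$. Let $n\ge2$, let $\varphi_1,\dots,\varphi_n$ be real, and let $\delta>0$. There are $T\ge0$ and a passive network with at most $(n-1)(d+1)$ qubits such that
\[
\big\|\cS\xi^{\otimes k}-e^{i\varphi_k}\xi(\cdot-T)^{\otimes k}\big\|\le\delta,\qquad k=1,\dots,n .
\]
The number of cavities may depend on $\delta$. In particular, $N_*(\xi)\le d+1$.
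\end{corollary}

\textbf{Proof.} By spectral factorization, $|\xi[\omega]|$ is the modulus of a strictly proper rational function with at most $d$ poles, all in the upper half-plane. Take as memory a cascade of $d$ cavities for which these poles are zeros of $\det(i\omega-A_0^\dag)$. By counting dimensions, the $\xi_v[\omega]$ are all the strictly proper functions with this denominator. So $|\xi[\omega]|=|\xi_v[\omega]|=|\eta_v[\omega]|$ for some $v$. By Lemma \ref{lem:allpass}, linear stages convert these three pulses into one another, up to delays and arbitrarily small errors.

For $j=1,\dots,n-1$ put $\theta_j=\varphi_{j+1}-\varphi_j-\varphi_1$. If $\theta_j\notin2\pi\mathbb Z$, insert one network \eqref{net} with $\alpha=\cot(\theta_j/2)-\beta j$. Then $r_j=e^{i\theta_j}$, and all other $r_l$ tend to $1$ as $\beta\to\infty$. Take $\beta$ large, then $\Lambda$ large, with $\eps=\Lambda^{-2}$. By Theorem \ref{thm:gate} this stage adds the phase $\theta_j$ exactly to the states with more than $j$ photons, up to a small error. A phase shifter adds $k\varphi_1$. The total phase on $k$ photons is $\varphi_k$, and the errors of the finitely many stages add. $\square$

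\section{The least number of qubits}\label{sec:count}

Section \ref{sec:state} dealt with one particular network. In this section we consider all passive networks.

\subsection{Two-photon scattering in terms of inverting pulses}

For a two-photon wave function $\Psi$, let $\Psi_E(\omega)=\Psi[\omega,E-\omega]$ be its slice at total frequency $E$. Then $\|\Psi\|^2=\int\|\Psi_E\|^2dE$. Let $V_E$ be the map from $\CC^N$ to slices whose $k$-th column is $(\nu_k\otimes\nu_k)_E$. Define the $N\times N$ matrix
\[
F_{kl}(E)=\int_0^\infty e^{iEt}\big((e^{At})_{kl}\big)^2dt .
\]
It is rational, and bounded and analytic for $\im E\ge0$. Since $F(E)\sim(i/E)I$ at infinity, it is invertible except at finitely many points. By \eqref{amp}, $(e^{At})_{kl}=\langle\nu_k(\cdot-t),\nu_l\rangle$ for $t\ge0$. Fourier inversion then gives
\begin{equation}\label{ReF}
\re F(E)=\pi V_E^\dag V_E,\qquad E\in\R .
\end{equation}
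In the open upper half-plane $\re F$ is the Poisson integral of \eqref{ReF}. It is positive definite there, because the $\nu_k\otimes\nu_k$ are orthonormal.

The next lemma is a known formula of waveguide QED, obtained by treating qubits as hard-core bosons \cite{ZB13,SCC15,PP16}. We prove it in the form needed here.

\begin{lemma}\label{lem:two}
On two-photon states $\cS=(G\otimes G)R$, where $(R\Psi)_E=R_E\Psi_E$ and
\begin{equation}\label{RE}
R_E=I-2\pi V_EF(E)^{-1}V_E^\dag
\end{equation}
is unitary.
\end{lemma}

\textbf{Proof.} Unitarity follows from \eqref{ReF} by multiplying out. So it suffices to take $\Psi=f\otimes f$ with $f$ smooth and compactly supported. Compare the network with the linear one in which every qubit is replaced by a cavity. On at most two excitations, the state space of the former is the orthogonal complement, in that of the latter, of the doubly occupied states $\ket{2_k}$, $k\le N$. The operator $L$ is the restriction of its linear counterpart, while $K$ and $L^\dag$ are compressions.

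Hence the terms of degree $0$ and $1$ in $f$ in \eqref{ode} are the same for both networks. The term of degree $2$, which belongs to the input $\Psi/\sqrt2$, obeys the equation of the linear network with an extra forcing $-2^{-1/2}\sum_kj_k(t)\ket{2_k}$. The forcing involves only the components with the largest number of excitations, so it does not depend on $g$.

Moreover, $j$ decays exponentially. Indeed, an eigenvector of $K$ with an imaginary eigenvalue is annihilated by $L$ and is an eigenvector of $K^\dag$. The orthogonal complement of these eigenvectors is therefore invariant under $K$ and contains $\ran L^\dag$, and $K$ is Hurwitz on it.

Now apply variation of constants. The amplitude of $\ket{2_k}$ must stay zero, which by \eqref{amp} means
\[
\langle\nu_k(\cdot-t),f\rangle^2=\sum_l\int_{-\infty}^t\big((e^{A(t-s)})_{kl}\big)^2j_l(s)ds .
\]
With $\hat\jmath(E)=\int e^{iEt}j(t)dt$ this reads $2\pi V_E^\dag\Psi_E=F(E)\hat\jmath(E)$. In the linear network, the state $\ket{2_k}$ at time $s$ emits $(G\nu_k(\cdot-s))^{\otimes2}$. Thus
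\[
\cS\Psi=(G\otimes G)\Big(\Psi-\sum_k\int j_k(s)\,\nu_k(\cdot-s)^{\otimes2}ds\Big).
\]
The slice of the expression in parentheses is $\Psi_E-V_E\hat\jmath(E)=R_E\Psi_E$. $\square$

Let $\cT_E$ be the span of the slices of a fixed basis of ${\rm Sym}^2\cP$. Since $R_E-I$ has rank at most $N$, an arbitrarily accurate gate needs $N\ge\dim\cT_E$ for almost every $E$. In the case of equality, causality imposes a strong extra condition. Let $d\mathfrak m=dE/(\pi(1+E^2))$.

\begin{lemma}\label{lem:rigid}
Suppose that $\dim\cT_E=r\ge1$ for almost every $E\in\R$ and that $\delta_r(\cP)=0$. Then there are vector-valued $L^2$ functions $\nu^j$, $j\geq1$, with the following properties. With $\rho_j=|\nu^j[\cdot]|^2$, one has $\int\rho_j*\rho_j\,d\mathfrak m=1$, and for almost every $E$
\begin{equation}\label{rigid}
(\rho_j*\rho_j)(E)\to1,\qquad \dist\big((\nu^j\otimes\nu^j)_E,\cT_E\big)\to0 .
\end{equation}
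\end{lemma}

\textbf{Proof.} Take a sequence of networks with at most $r$ qubits and errors tending to zero. We suppress its index. Apply Lemma \ref{lem:two} to the basis of ${\rm Sym}^2\cP$ and pass to a subsequence. Then $\|(R_E-e^{i\theta})|_{\cT_E}\|\to0$ for almost every $E$. Fix such an $E$ at which all the matrices $F(E)$ are invertible.

On $\cT_E$, the map $(R_E-I)/(e^{i\theta}-1)$ is within $o(1)$ of the identity. It takes values in $\ran V_E$, whose dimension is at most $r$. So eventually there are exactly $r$ qubits, $V_E$ is injective, and this map is onto $\ran V_E$. Consequently every unit vector of $\ran V_E$ is within $o(1)$ of $\cT_E$, and $\|(R_E-e^{i\theta})|_{\ran V_E}\|\to0$.

Put $P=\re F(E)$ and write $F(E)=P^{1/2}(I+iT)P^{1/2}$ with $T$ Hermitian. In the orthonormal basis formed by the columns of $\sqrt\pi V_EP^{-1/2}$, the operator $R_E$ acts as $(iT-I)(iT+I)^{-1}$. Hence $T\to\cot(\theta/2)I$. It follows that
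\[
\arg F_{11}(E)\to\vartheta\triangleq(\pi-\theta)/2\in(-\pi/2,\pi/2).
\]

The function $\log F_{11}$ is analytic in the upper half-plane and has bounded imaginary part. After a Cayley transform taking $i$ to $0$, it therefore belongs to the Hardy space $H^2$ of the disk. Parseval's identity gives
\[
\int\Big(\log\frac{|F_{11}(E)|}{|F_{11}(i)|}\Big)^2d\mathfrak m=\int\big(\arg F_{11}(E)-\arg F_{11}(i)\big)^2d\mathfrak m .
\]
By dominated convergence, $\arg F_{11}(i)=\int\arg F_{11}\,d\mathfrak m\to\vartheta$ and the right side tends to zero. Since $\cos\vartheta>0$, a further subsequence satisfies $\re F_{11}(E)/\re F_{11}(i)\to1$ almost everywhere.

By \eqref{ReF}, $\re F_{11}=\pi\rho*\rho$ on $\R$, where $\rho=|\nu_1[\cdot]|^2$. Also $\re F_{11}(i)=\pi\int\rho*\rho\,d\mathfrak m$. So we can take for $\nu^j$ the inverting pulse $\nu_1$ of the $j$-th network, multiplied by the constant which makes $\int\rho_j*\rho_j\,d\mathfrak m=1$. $\square$

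\subsection{The exact count}

The following theorem shows that the network of Section \ref{sec:model} has no qubit to spare.

\begin{theorem}\label{thm:count}
For every memory with $d$ modes and every $\theta\in(0,2\pi)$, $N_*(\cP_0)=d+1$.
\end{theorem}

\textbf{Proof.} Theorem \ref{thm:gate} and Lemma \ref{lem:stable} give $N_*(\cP_0)\le d+1$.

For the converse we first find $\cT_E$. We have $\xi_v[\omega]=h(\omega)v$ with $h(\omega)=-(2\pi)^{-1/2}C_0(i\omega-A_0^\dag)^{-1}$. The elements of ${\rm Sym}^2\cP_0$ are $h(\omega_1)Zh(\omega_2)^\top$ with $Z$ symmetric. The map
\[
Z'\mapsto Z=(i\omega_1-A_0^\dag)Z'+Z'(i\omega_2-A_0^\dag)^\top
\]
depends only on $E=\omega_1+\omega_2$. It is a bijection of the symmetric matrices, as $A_0$ is Hurwitz. Substitution gives $h(\omega_1)Zh(\omega_2)^\top=\xi_v[\omega_1]+\xi_v[\omega_2]$, where $v=-(2\pi)^{-1/2}Z'C_0^\top$ ranges over $\CC^d$. Therefore
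\[
\cT_E=\big\{\xi_v[\omega]+\xi_v[E-\omega]:\ v\in\CC^d\big\}.
\]
The two summands have norm $|v|$. They are orthogonal, being Fourier transforms of functions on opposite half-lines. So $\dim\cT_E=d$.

Choose $M>0$ such that every $\xi_v[\cdot]$ has norm at most $|v|/10$ outside $[-M,M]$. For $|E|\ge2M$, the element of $\cT_E$ belonging to $v$ has norm $\sqrt2|v|$, and norm at least $0.8|v|$ on $[-M,M]$. So more than a quarter of its squared norm lies in $[-M,M]$.

Suppose that $\delta_d(\cP_0)=0$, and take $\rho_j$ from Lemma \ref{lem:rigid}. By \eqref{rigid},
\begin{equation}\label{quarter}
\liminf_j\int_{-M}^M\rho_j(\omega)\rho_j(E-\omega)d\omega\ge\frac14\qquad\text{for almost all }|E|\ge2M .
\end{equation}
Write $\rho_j(I)=\int_I\rho_j$. The normalization gives
\begin{equation}\label{cap}
\rho_j([-M,M])^2\le\int_{-4M}^{4M}\rho_j*\rho_j\,dE\le c_M\triangleq\pi(1+16M^2).
\end{equation}
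For an integer $k\ne0$ let $I_k=[(4k-2)M,(4k+2)M]$. Integrate \eqref{quarter} over $|E-4kM|\le M$. Fatou's lemma gives $\liminf_j\rho_j([-M,M])\rho_j(I_k)\ge M/2$, and hence
\[
\liminf_j\rho_j(I_k)\ge\frac M{2\sqrt{c_M}}\qquad\text{for every }k\ne0 .
\]
The squares $I_k\times I_{-k}$ do not overlap, and they lie in the strip $|\omega_1+\omega_2|\le4M$. So \eqref{cap} gives $\sum_{k\ge1}\rho_j(I_k)\rho_j(I_{-k})\le c_M$ for all $j$. But each of the infinitely many terms has lower limit at least $M^2/(4c_M)$. This is a contradiction. $\square$

For a single qubit, the obstruction extends far beyond rational spectra.

\begin{theorem}\label{thm:one}
Let $\theta\in(0,2\pi)$ and let $\xi$ be a pulse.
\begin{enumerate}
\item[(i)] If $\xi[\omega]\ne0$ almost everywhere, then $N_*(\xi)\ge2$. If $|\xi[\omega]|^2$ is a Lorentzian, then $N_*(\xi)=2$.
\item[(ii)] If $\xi[\omega]$ is proportional to $\omega^{(s-1)/2}e^{-\omega/2}\Theta(\omega)$ with $s=\theta/(4\pi)$, then $N_*(\xi)=1$.
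\end{enumerate}
\end{theorem}

\textbf{Proof.} (i) Put $p=|\xi[\cdot]|^2$ and $\mu=p*p$. Then $0<\mu<\infty$ and $\dim\cT_E=1$ almost everywhere. Suppose that $\delta_1(\xi)=0$. By \eqref{rigid}, for almost every $E$,
\[
\rho_j(\omega)\rho_j(E-\omega)\to p(\omega)p(E-\omega)/\mu(E)\qquad\text{in }L^1(d\omega).
\]
Thus $\rho_j(x)\rho_j(y)\to p(x)p(y)/\mu(x+y)$ locally in measure on $\R^2$, and almost everywhere along a subsequence. The identity $k(x,y)k(x',y')=k(x,y')k(x',y)$, which holds for product functions $k$, passes to the limit. Since $p>0$,
\[
\mu(x+y)\mu(x'+y')=\mu(x+y')\mu(x'+y)\qquad\text{almost everywhere on }\R^4 .
\]
Integration over $x$ shows that $\mu$ is constant almost everywhere, contradicting $\int\mu=1$. The Lorentzian case follows from this and Corollary \ref{cor:snap}.

(ii) Clearly $\delta_0(\xi)=|1-e^{i\theta}|>0$. For any pulse $\nu$, put $\mu(E)=\|(\nu\otimes\nu)_E\|^2$ and define $R_E^\nu$ by \eqref{RE}, with $V_E=(\nu\otimes\nu)_E$ and
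\[
F(E)=\pi\mu(E)+i\,{\rm p.v.}\!\int\frac{\mu(E')}{E-E'}dE' .
\]
This operator is unchanged when $\nu$ is translated in time. It is the operator of Lemma \ref{lem:two} when $\nu$ is the inverting pulse of a one-qubit, one-channel network.

Translates of such inverting pulses are dense among all pulses. Indeed, for a cascade of $d$ resonant cavities with decay rate $2$, the space $\cP_0$ is spanned by $t^ke^t\Theta(-t)$, $k<d$. These functions are complete in $L^2(-\infty,0)$ as $d\to\infty$. Given $|v|=1$, change the mode basis so that $v$ is the first coordinate vector, and replace that mode by a qubit. Then $\nu_1=\xi_v$.

If $\nu^j\to\nu$ in $L^2$, then $\nu^j\otimes\nu^j\to\nu\otimes\nu$ in $L^2$ and $\mu_j\to\mu$ in $L^1$. By Kolmogorov's theorem the Hilbert transform is bounded from $L^1$ to weak $L^1$ \cite{G07}, so $F_j\to F$ in measure. Along a subsequence, $R_E^{\nu^j}\to R_E^\nu$ for almost every $E$ with $\mu(E)>0$. By dominated convergence, it suffices to find pulses $\nu$ with $\mu>0$ on $(0,\infty)$ for which $R^\nu(\xi\otimes\xi)$ approaches $e^{i\theta}\xi\otimes\xi$.

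Take $\nu[\omega]\propto\omega^{(s-1)/2}e^{-b\omega/2}\Theta(\omega)$ with $b>0$. For $E>0$ the slices of $\nu\otimes\nu$ and $\xi\otimes\xi$ are parallel, and $\mu(E)\propto E^{2s-1}e^{-bE}$. So $R^\nu_E$ multiplies $(\xi\otimes\xi)_E$ by $(iT-1)/(iT+1)$, where
\[
T=\frac{\im F(E)}{\re F(E)}=\frac1\pi\,{\rm p.v.}\!\int_0^\infty\frac{x^{2s-1}e^{-bE(x-1)}}{1-x}dx .
\]
Since $0<2s<1$, this tends to $\cot(2\pi s)=\cot(\theta/2)$ as $b\to0$. The multiplier therefore tends to $e^{i\theta}$ for every $E>0$, and dominated convergence completes the proof. $\square$

\begin{remark}
A nonzero Hardy-space function vanishes only on a null set \cite{G07}. Hence part (i) covers every pulse that begins or ends at a finite time. It concerns a fixed pulse, so it does not limit designs such as that of \cite{TC23}, in which the pulse changes with the network.
\end{remark}

\section{Gaussian photons}\label{sec:gauss}

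Many passive gates in the literature are evaluated on Gaussian pulses. The main result of this section is that these pulses force the number of qubits to grow with the accuracy, though only slowly.

\begin{theorem}\label{thm:gauss}
Let $\xi(t)=\pi^{-1/4}e^{-t^2/2}$ and $\theta\in(0,2\pi)$. There is a constant $c$, depending only on $\theta$, such that
\[
e^{-cN^6}\le\delta_N(\xi)\le6e^{-N/18}\qquad\text{for all }N\ge1 .
\]
In particular, $N_*(\xi)=\infty$.
\end{theorem}

\textbf{Proof.} \emph{Upper bound.} The error never exceeds $2$, so assume $d=N-1\ge1$. Take as memory a cascade of $d$ resonant cavities with decay rate $2p$, where $p=\sqrt d$. Its transfer function is $G_0[\omega]=\big(\frac{\omega-ip}{\omega+ip}\big)^d$. By time invariance we may use the pulse $f=\xi(\cdot+y)$, with $y=p/3$. By \eqref{amp}, the projection of $f$ onto $\cP_0$ has norm $|x(0)|$. The balance in \eqref{lin} then gives
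\[
\dist(f,\cP_0)^2=\int_0^\infty|f|^2dt+\int_{-\infty}^0|G_0f|^2dt .
\]
The first term is at most $e^{-d/9}$. By Plancherel's theorem the second is at most
\[
\int e^{-2yt}|G_0f|^2dt=\frac{e^{3y^2}}{\sqrt\pi}\int\Big(1-\frac{4py}{\omega^2+(p+y)^2}\Big)^de^{-\omega^2}d\omega .
\]
The range $|\omega|\le p$ contributes at most $e^{d/3-12d/25}$, and the rest at most $e^{d/3-d}$. So $\dist(f,\cP_0)^2\le3e^{-d/9}$. A nearest unit vector $f'\in\cP_0$ satisfies $\|f\otimes f-f'\otimes f'\|=\sqrt2\dist(f,\cP_0)$. By Theorem \ref{thm:gate}, $\delta_N(\xi)\le2\sqrt6\,e^{-d/18}\le6e^{-N/18}$.

\emph{Lower bound.} Put $s=|1-e^{i\theta}|$. A network without qubits has error $s$, so consider one with at least one and at most $N$ qubits. We have
\[
(\xi\otimes\xi)_E=(2\pi)^{-1/4}e^{-E^2/4}\phi_E,\qquad \phi_E(\omega)=(2/\pi)^{1/4}e^{-(\omega-E/2)^2},\qquad\|\phi_E\|=1 .
\]
Choose $\ell=\ell(\theta)$ so that the restriction $\phi'_E$ of $\phi_E$ to $|\omega-E/2|\le\ell$ satisfies $\|\phi_E-\phi'_E\|\le s/8$. Let $\Delta\ge2\ell$, to be fixed below. We show that $R_E$ hardly changes $\phi_E$ for half of the values $E\in[-\Delta,\Delta]$.

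Put $P=\re F(i\Delta)$. Replacing $V_E$ by $V_EP^{-1/2}$ and $F$ by $P^{-1/2}FP^{-1/2}$ changes neither \eqref{ReF} nor \eqref{RE}. So we may assume $\re F(i\Delta)=I$. The Poisson formula then gives
\begin{equation}\label{g1}
\int_{-2\Delta}^{2\Delta}V_E^\dag V_E\,dE\le5\Delta\,I .
\end{equation}
The function $\tau={\rm Tr}\,\re(F^{-1})$ is positive and harmonic in the upper half-plane. Since $\|F(i\Delta)^{-1}\|\le1$, we have $\tau(i\Delta)\le N$. A positive harmonic function dominates the Poisson integral of its boundary values, so
\begin{equation}\label{g2}
\int_{-\Delta}^\Delta\tau(E)dE\le2\pi\Delta N .
\end{equation}
As $R_E$ is unitary,
\begin{equation}\label{g3}
\|(R_E-I)\phi'_E\|^2=2\re\langle\phi'_E,(I-R_E)\phi'_E\rangle\le4\pi\tau(E)\,|V_E^\dag\phi'_E|^2 .
\end{equation}

Next we use the fact that the columns of $V_E$ are built from at most $N$ functions of one frequency. Let $\mathcal U\subset L^2(-\Delta,\Delta)$ be spanned by the first-channel components of the $\nu_k[\cdot]$. For an orthonormal basis $(f_l)$ of $\mathcal U$ put $k=\sum_l|f_l|^2$, extended by zero. Then $\int k\le N$. For a unit vector $\lambda$, let $\Phi_\lambda(\omega_1,\omega_2)$ be the component of $(V_{\omega_1+\omega_2}\lambda)(\omega_1)$ with both photons in the first channel. On $[-\Delta,\Delta]^2$ it belongs to $\mathcal U\otimes\mathcal U$, and by \eqref{g1} its squared norm there is at most $5\Delta$. By the Cauchy--Schwarz inequality, $|\Phi_\lambda(\omega_1,\omega_2)|^2\le5\Delta k(\omega_1)k(\omega_2)$ on this square. Taking the supremum over $\lambda$, we get for $|E|\le\Delta$
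\begin{equation}\label{g4}
|V_E^\dag\phi'_E|^2\le5\Delta\,q(E),\qquad q(E)\triangleq\int_{|\omega-E/2|\le\ell}k(\omega)k(E-\omega)d\omega .
\end{equation}
If $E\in[2\ell j,2\ell(j+1)]$, both arguments of $k$ lie in $I_j=[\ell(j-1),\ell(j+2)]$. So the integral of $q$ over this range of $E$ is at most $(\int_{I_j}k)^2$. Applying the Cauchy--Schwarz inequality and summing over $j\in\mathbb Z$ gives
\begin{equation}\label{g5}
\int\sqrt{q(E)}\,dE\le3\sqrt{2\ell}\,N .
\end{equation}

By \eqref{g2}, \eqref{g5} and Markov's inequality, there is a subset of $[-\Delta,\Delta]$ of measure at least $\Delta$ on which $\tau\le4\pi N$ and $q\le72\ell N^2/\Delta^2$. On this set, \eqref{g3} and \eqref{g4} give
\[
\|(R_E-I)\phi'_E\|^2\le5760\pi^2\ell N^3/\Delta .
\]
Choose $\Delta=c'N^3$, with $c'=c'(\theta)\ge2\ell$ so large that the right side is at most $s^2/16$. On the same set we then have $\|(R_E-I)\phi_E\|\le s/2$, and therefore $\|(R_E-e^{i\theta})\phi_E\|\ge s/2$. By Lemma \ref{lem:two},
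\[
\err(\xi)^2\ge\frac{s^2\Delta}{4\sqrt{2\pi}}\,e^{-\Delta^2/2},
\]
which proves the lower bound. $\square$

\section{Conclusion}\label{sec:conclusion}

We have shown that two qubits and one cavity, in one coherent feedback loop, form a passive nonlinear phase gate of arbitrarily small error for rising exponential photons. For the space of pulses absorbed by $d$ cavities, exactly $d+1$ qubits are needed. One qubit fails for every fixed pulse whose spectrum is nonzero almost everywhere, and no finite number of qubits is enough for Gaussian photons.

These results hold within the lossless Markovian model with exchange couplings. In Theorem \ref{thm:gate} accuracy is obtained by separating the rates, and the condition $\eps=\Lambda^{-2}$ has not been optimized. The effects of loss and dephasing have not been analyzed. It also remains open to close the gap between the two exponents in Theorem \ref{thm:gauss}, and to characterize all pulses for which $N_*$ is finite.

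\end{document}
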